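# Prior-Free Incentive Compatibility of Ex-Ante Constrained Players: Characterization and Tight Welfare Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider players whose constraints are evaluated *ex ante*, as in online advertising. For such a player, incentive compatibility (IC) depends on the distribution of her own type. We ask which mechanisms are IC under every distribution, and how much welfare they can secure. For a value maximizer with a public ROI target whose best outcome is worth between $1$ and $H$, we show that every such mechanism offers a menu without prices and scales the chosen entry by a fixed power of its value. For $n$ such players and constant $H\ge2$, the optimal worst-case approximation ratio is $\Theta(n^{(3-\sqrt5)/2})$. The upper bound holds in every finite environment in which players can be excluded, including combinatorial auctions with arbitrary valuations. The lower bound already holds for additive valuations. If the designer may publicly draw one of $K$ such mechanisms, with $K$ fixed, the optimal exponent is $\frac14\sec^2\frac{\pi}{2K+3}$.

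## 1 Introduction

An advertiser's contract with a platform usually restricts averages over many auctions. Under a return-over-investment (ROI) constraint, for example, she can bid low on some slots and spend the resulting slack on others. Ni and Tang (2022) characterize the mechanisms in which no such plan is profitable. Apart from a limiting case, these mechanisms maximize her utility plus $r$ times her constraint term, and the constraint must bind whenever $r>0$.

Whether the constraint binds depends on the prior. A truthful mechanism therefore has to be calibrated to the player's traffic, and a small forecasting error can destroy its truthfulness. In practice, a controller keeps adjusting a bid multiplier. It is natural to ask whether calibration can be avoided: *which mechanisms are incentive compatible under all priors at once, and how good can they be?* For quasi-linear players with private values, the answer is the class of dominant-strategy mechanisms. For ex-ante constrained players the class is quite different. It excludes the second-price auction for value maximizers. It includes the rule that sells to a value maximizer who bids $v\le H$ with probability $(v/H)^r$, at price $v$.

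In this paper we answer both parts of the question. Section 4 characterizes prior-free incentive compatibility in the general player model. For a value maximizer with a public ROI target, the multiplier $r$ becomes an elasticity: scaling her report by $t$ scales her reported value for what she receives by exactly $t^{1+r}$. This exponent cannot depend on the other players' reports.

Section 5 states our main result, for $n$ such players whose best outcomes are worth between $1$ and $H$. For constant $H\ge 2$, the optimal worst-case approximation ratio of welfare, and of revenue, is
$$\Theta\big(n^{(3-\sqrt5)/2}\big),\qquad \tfrac{3-\sqrt5}{2}\approx0.382 .$$
We also determine the ratio up to a constant factor for every $H\ge2$. The golden ratio comes from a conflict between two demands on the exponent. A small exponent cannot single out a few high values in a crowd, while a large one cannot serve many small uncontested values. A public lottery over $K$ mechanisms eases the conflict. For fixed $K$ and $H\ge2$, the optimal power of $n$ is then $\frac14\sec^2\frac{\pi}{2K+3}$, which decreases to $1/4$. Without payments, no lottery does better than the power $1/2$. Section 6 constructs the mechanisms, and Section 7 proves the matching lower bounds.

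## 2 Related works

The closest work is Ni and Tang (2022), whose player model we use. They fix the prior and do not study welfare. Our Theorem 1 is the prior-free counterpart of their characterization, and we find the multiplier by their argument of trading two deviations against each other. Related multiplier descriptions appear in Aggarwal, Badanidiyuru and Mehta (2019), Balseiro et al. (2021) and Babaioff et al. (2021). With multipliers in equilibrium, truthful auctions achieve ratio $2$ (Aggarwal et al. 2019), although these equilibria can be unstable and hard to compute (Li and Tang 2022). Our bounds measure the cost of dispensing with such tuning. Requiring truthfulness under all priors follows Bergemann and Morris (2005). To our knowledge, this requirement has not been characterized for ex-ante constraints.

Another line of work imposes constraints separately for each type or outcome (Wilkens, Cavallo and Niazadeh 2017; Lv et al. 2023; Zhuang et al. 2026; Berzack, Oshman and Talgam-Cohen 2026). There, slack cannot be moved between types, and moving slack is the source of our rigidity. Xing et al. (2023) and Alimohammadi, Mehta and Perlroth (2023) study truthful reporting of the constraints themselves, which we take to be public.

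The case $r=0$ is mechanism design without money (Guo and Conitzer 2010). For normalized additive valuations, Han et al. (2011) prove an $\Omega(\sqrt n)$ lower bound in that setting. Our hard instances use groups of competing players, in the spirit of their work and of Filos-Ratsikas, Frederiksen and Zhang (2014). Our mechanisms adapt the Partial Allocation mechanism of Cole, Gkatzelis and Goel (2013), including its $1/e$ guarantee. We analyze it through the liquid welfare of Dobzinski and Paes Leme (2014). Random rescaling of bids was used for a different purpose by Babaioff, Kleinberg and Slivkins (2015). Players who influence an outcome without being served are familiar from random sampling auctions (Goldberg et al. 2006). The link between truthfulness and subgradients is due to Rochet (1987).

## 3 Model

We begin with one player, who has type space $V$ and faces interim allocation and payment rules $(x,p)$. Her type $v$ is drawn from a prior $\rho$, and a strategy maps it to a random report $v'$. Given functions $u,f$ and constants $c_1,c_2,C$, she maximizes
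$$\mathbb E[u(x(v'),v)-c_1p(v')]\quad\text{subject to}\quad \mathbb E[f(x(v'),v)-c_2p(v')]\ge C .$$
The pair $(x,p)$ is *IC under $\rho$* if truthful reporting is feasible and optimal.

**Definition 1.** The pair $(x,p)$ is *prior-free IC* if it is IC under every finitely supported prior. A mechanism for $n$ players is prior-free IC if each player's interim rules are prior-free IC under every finitely supported product distribution of the others' types.

Our lower bounds use only this definition. The mechanisms we construct remain truthful under arbitrary correlated priors and arbitrary behavior of the other players. Definition 1 also covers indirect auctions in which fixed bidding rules are optimal under all priors, since the designer can apply those rules for the players.

A *value maximizer* has types and allocations in $\mathbb R^d_{\ge0}$, with
$$u(q,v)=f(q,v)=v\cdot q,\qquad c_1=0,\quad c_2=1,\quad C=0 .$$
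Values are scaled so that her public ROI target says that expected payment is at most expected value. After Theorem 1, all players are value maximizers and satisfy the following assumption.

**Assumption 1.** The type space is $V=\{v\in\mathbb R^d_{\ge0}:1<\|v\|<H\}$, where the norm $\|v\|$ is the value of the player's best outcome.

We consider two kinds of environment.

- In an *additive auction*, the coordinates are items, $\|v\|=\sum_g v(g)$, and each item is allocated with total probability at most $1$.
- In a *general environment*, the coordinates form a finite set $O$ of alternatives, and $\|v\|=\max_o v(o)$. The designer picks an alternative and a set of players to serve, possibly at random. Unserved players get value zero. The coordinate $x_i(o)$ is the probability that $o$ is picked and $i$ is served.

Any combinatorial auction in which the empty bundle is worth zero embeds in a general environment, by letting $O$ be the set of assignments of items. Restricting the type space preserves prior-free IC, so upper bounds for general environments apply to these auctions.

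Write $\mathrm{SW}(v)=\sum_i v_i\cdot x_i(v)$ for the welfare at profile $v$, and $\mathrm{OPT}(v)$ for the largest feasible welfare. The *ratio* of a mechanism is $\sup_v \mathrm{OPT}(v)/\mathrm{SW}(v)$. The constraints cap revenue by welfare, and our mechanisms collect the whole welfare. All our bounds therefore also hold for revenue, measured against $\mathrm{OPT}$.

**Definition 2.** A *lottery* is a distribution over prior-free IC mechanisms, and a *$K$-lottery* is one supported on at most $K$ mechanisms. Its ratio is computed from its expected welfare.

The draw is announced before any report, and constraints are evaluated within the drawn mechanism. Equivalently, the platform splits its traffic into $K$ channels, each with its own contracts and reports. A $1$-lottery is a single mechanism, which may use private randomness.

## 4 Prior-free mechanisms and the taxation principle

For the general player model, define the truthful slack and the effects of a misreport by
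$$
\begin{aligned}
\psi(v)&=f(x(v),v)-c_2p(v)-C,\\
\delta_u(v,v')&=[u(x(v'),v)-c_1p(v')]-[u(x(v),v)-c_1p(v)],\\
\delta_f(v,v')&=[f(x(v'),v)-c_2p(v')]-[f(x(v),v)-c_2p(v)].
\end{aligned}
$$

**Theorem 1.** *The pair $(x,p)$ is prior-free IC if and only if at least one of the following holds.*

1. *$\psi\ge0$ and $\delta_u\le0$ everywhere.*
2. *$\psi\equiv0$, and for some $r>0$ we have $\delta_u+r\delta_f\le0$ everywhere.*
3. *$\psi\equiv0$, $\delta_f\le0$ everywhere, and $\delta_u\le0$ wherever $\delta_f=0$.*

*Proof.* **Sufficiency.** Condition 1 is immediate. If $\psi\equiv0$, every feasible strategy has $\mathbb E\delta_f\ge0$. Condition 2 then gives $\mathbb E\delta_u\le0$. Condition 3 gives $\delta_f=0$ almost surely, and again $\mathbb E\delta_u\le0$.

**Necessity.** Point-mass priors give $\psi\ge0$. Suppose condition 1 fails, so that $\delta_u(v,v')>0$ for some pair. If $\psi(w)>0$ for some $w$, the uniform prior on $\{v,w\}$ has positive slack. Reporting $v'$ at $v$ with a small probability is then feasible and profitable. Hence $\psi\equiv0$.

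Take two pairs with effects $(\delta_u,\delta_f)$ and $(\delta_u',\delta_f')$, and weights $a,a'\ge0$. Put the uniform prior on their true types, and use the two misreports with small probabilities proportional to the weights. IC gives
$$a\delta_f+a'\delta_f'\ge0\ \Longrightarrow\ a\delta_u+a'\delta_u'\le0 .$$
In particular, $\delta_u\le0$ whenever $\delta_f\ge0$. If no pair has $\delta_f>0$, condition 3 follows.

Otherwise let $r=\inf\{-\delta_u'/\delta_f':\delta_f'>0\}\in[0,\infty)$. Then $\delta_u+r\delta_f\le0$ for all pairs with $\delta_f\ge0$. For a pair with $\delta_f<0$ and any pair with $\delta'_f>0$, the weights $a=1/|\delta_f|$ and $a'=1/\delta_f'$ give $\delta_u/|\delta_f|\le-\delta_u'/\delta_f'$. Taking the infimum gives $\delta_u+r\delta_f\le0$ in this case too. Finally, $r>0$ because some $\delta_u$ is positive. ∎

Thus, if the constraint is to deter any misreport, it must bind at every type. For a value maximizer this means paying her bid, and the taxation principle takes the following form. We use the convention $0^0=1$.

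**Theorem 2.** *For a value maximizer under Assumption 1, $(x,p)$ is prior-free IC if and only if there are $r\ge0$ and a bounded set $D\subseteq\mathbb R^d_{\ge0}$ such that, with $N(v)=\sup_{q\in D}v\cdot q$, every $v\in V$ satisfies*
$$x(v)=N(v)^r\,q(v)\quad\text{for some }q(v)\in\arg\max_{q\in D}v\cdot q,$$
*and $p(v)\le v\cdot x(v)$, with equality if $r>0$.*

*Proof.* Let $W(v)=v\cdot x(v)$. Condition 3 of Theorem 1 gives $(w-v)\cdot x(v)\le0$ for all $v,w\in V$. Taking $w=(1+\epsilon)v$ gives $W\equiv0$, and then $x\equiv0$. So condition 3 implies condition 1.

Conditions 1 and 2 say that, for some $r\ge0$, the payments are as stated and
$$(1+r)\,w\cdot x(v)\le W(w)+rW(v)\qquad\text{for all }v,w\in V. \tag{1}$$
Equivalently, $(1+r)x(v)$ is a subgradient of $W$ at $v$.

If $x$ has the stated form, then $W=N^{1+r}$ and $w\cdot x(v)\le N(w)N(v)^r$. Young's inequality gives (1).

Conversely, assume (1). On the open interval where $tv\in V$, the function $t\mapsto W(tv)$ is convex and has subgradient $(1+r)W(tv)/t$. It is locally Lipschitz, so integration gives $W(tv)=t^{1+r}W(v)$. Extend $W$ by homogeneity to $\mathbb R^d_{\ge0}$.

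By (1), $W$ is convex on every convex subset of $V$, and $V$ is relatively open in the orthant. By homogeneity, $W$ is locally convex, hence convex, on the convex set $\mathbb R^d_{\ge0}\setminus\{0\}$. A local subgradient of a convex function is a global one, so (1) holds for every $w\ge0$.

Replace $w$ by $tw$, divide by $t$, and take the infimum over $t>0$. With $N=W^{1/(1+r)}$, this gives
$$w\cdot x(v)\le N(w)N(v)^r .$$
Set $q(v)=x(v)/N(v)^r$ when the denominator is positive. Otherwise $x(v)=0$, and we set $q(v)=0$. Then $w\cdot q(v)\le N(w)$, with equality when $w=v$. The set $D=\{q(v):v\in V\}$ has the required properties. ∎

With several players, the menu can depend on the others' reports, but the exponent cannot.

**Lemma 1.** *In a prior-free IC mechanism, each player $i$ has an exponent $r_i\ge0$ with the following property. Under every finitely supported product distribution of the others' types, her interim value is $W_i=N^{1+r_i}$ for some nonnegative, monotone, sublinear function $N$ on $\mathbb R^d_{\ge0}$. If she is never charged, we can take $r_i=0$.*

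*Proof.* Apply Theorem 2 at each fixed $v_{-i}$. The resulting function $N$ is either identically zero or positive at the all-ones vector $\mathbf 1$.

Suppose two profiles with nonzero $N$ have different exponents. Choose a finitely supported product distribution whose support contains both. On the ray through $\mathbf 1$, the interim value is a positive combination of at least two distinct powers. It is therefore not a single power, contradicting Theorem 2.

So there is a common exponent $r_i$, which we take to be $0$ if every $N$ vanishes. Every interim value is homogeneous of degree $1+r_i$, and Theorem 2 gives the stated form. A positive exponent with nonzero $N$ requires positive payments, which proves the last claim. ∎

## 5 Welfare of prior-free mechanisms

Throughout, $n\ge2$. Define
$$\theta_K=4\cos^2\frac{\pi}{2K+3}.$$
The numbers $1/\theta_K$ begin $\frac{3-\sqrt5}{2}\approx0.382,\ 0.308,\ 0.283$, and decrease to $1/4$.

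**Theorem 3.** *Let $K\ge1$, $2\le H\le n^{1/(\theta_K-1)}$ and $R=(nH)^{1/\theta_K}$. For value maximizers under Assumption 1:*

1. *Every general environment has a $K$-lottery with ratio at most $350KR$.*
2. *In the additive auction with $n+1$ items, every $K$-lottery has ratio at least $R/(304(K+1))$.*

The condition on $H$ holds for all $K$ when $2\le H\le n^{1/3}$. For a single mechanism it reads $2\le H\le n^{(\sqrt5-1)/2}$, and the next theorem covers all larger $H$.

**Theorem 4.** *If $H\ge2$ and $H>n^{(\sqrt5-1)/2}$, both conclusions of Theorem 3 hold for $K=1$ with*
$$R=\exp\frac{\ln n\cdot\ln(nH)}{\ln n+\ln(nH)} .$$

For unrestricted lotteries we determine the exponent, leaving a factor $O(\sqrt{\log n})$ open.

**Theorem 5.** *Let $2\le H\le n^{1/3}$. Every general environment has a lottery with ratio $O((nH)^{1/4}\sqrt{\log n})$. In the additive auction with $n+1$ items, every lottery has ratio at least $(nH)^{1/4}/304$, and at least $(nH)^{1/2}/304$ if it never charges payments.*

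These results concern incentives alone. Our mechanisms solve convex programs over distributions on $O$, and we make no claim of efficiency when $O$ is exponentially large.

To prove the theorems, we first describe the value levels that both bounds use.

**Lemma 2.** *Let $R=(nH)^{1/\theta_K}$. There are exponents $2>\theta_K-2=\beta_1>\dots>\beta_K>0$ and levels $H=M_0>M_1>\dots>M_K=R/n$ such that*
$$(H/M_k)^{\beta_k}=R,\qquad nM_{k-1}=R^{2+\beta_k}\qquad(1\le k\le K). \tag{2}$$

*Proof.* Let $\alpha=2\pi/(2K+3)$, so that $\theta_K=2+2\cos\alpha$ and $(K+1)\alpha<\pi$. Put
$$\mu_k=\frac{\sin k\alpha}{\sin(k+1)\alpha},\qquad M_k=HR^{-\mu_k}\qquad(0\le k\le K),$$
and let $\beta_k=1/\mu_k$ for $k\ge1$. The $\mu_k$ increase from $\mu_0=0$, because $\sin^2k\alpha-\sin(k-1)\alpha\,\sin(k+1)\alpha=\sin^2\alpha>0$.

The identity $\sin(k-1)\alpha+\sin(k+1)\alpha=2\cos\alpha\sin k\alpha$ gives $\mu_{k-1}+\beta_k=\theta_K-2$. This proves (2) and $\beta_1=\theta_K-2$. Since $\sin(K+2)\alpha=-\sin(K+1)\alpha$, the same identity at $k=K+1$ gives $\mu_K=\theta_K-1$. Hence $M_K=R/n$. ∎

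Call a mechanism an *$r$-mechanism* if $p_i=v_i\cdot x_i$ and (1) holds for every $i$ and every fixed $v_{-i}$. These conditions are linear in $(x,p)$. Consequently, $r$-mechanisms are prior-free IC, and a private mixture of $r$-mechanisms with the same $r$ is again an $r$-mechanism. Since (1) holds at every realization of the others' reports, truthfulness survives correlation and arbitrary play by the others.

Our first example is the *weighted dictatorship*. It selects player $i$ with probability
$$\frac{\|v_i\|^r}{H^r+\sum_{j\ne i}\|v_j\|^r}.$$
It then picks her favorite alternative, serves only her, and charges her reported value.

**Lemma 3.** *The weighted dictatorship is an $r$-mechanism. If $H^r\le n$, then*
$$\mathrm{SW}\ge\frac{\sum_i\|v_i\|^{1+r}}{2\sum_i\|v_i\|^r}\ge\frac12 .$$

*Proof.* Let $\Sigma=\sum_j\|v_j\|^r\ge n$. Each denominator is at least $\Sigma$, so the rule is feasible. For fixed $v_{-i}$, there is a constant $c$ with $W(w)=c\|w\|^{1+r}$ and $w\cdot x(v)\le c\|w\|\|v\|^r$. Young's inequality gives (1). If $H^r\le n$, each denominator is at most $2\Sigma$, which gives the welfare bound. ∎

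This rule already settles the single-item case. There the ratio is bounded for constant $H$, so the polynomial loss in Theorem 3 requires several items.

**Theorem 6.** *For one item and $H>1$, let $R=\exp\frac{\ln n\ln H}{\ln n+\ln H}$. Some prior-free IC mechanism has ratio at most $2R$, and every lottery has ratio at least $R/2$.*

*Proof.* Let $r=\ln n/\ln H$, so that $R=n^{1/(1+r)}=H^{r/(1+r)}$. Hölder's inequality gives $\sum_i v_i^r\le R\,(\sum_i v_i^{1+r})^{r/(1+r)}$. Lemma 3 then gives $\mathrm{SW}\ge\max_i v_i/(2R)$.

For the lower bound, let everyone report $t\in(1,H)$. In each mechanism of the lottery, player $i$ wins with probability $\gamma_iw^{r_i}$ if she alone changes her report to $w$, by Lemma 1. Feasibility gives $\sum_i\gamma_i\le1$ and $\gamma_iH^{r_i}\le1$. Choose $i$ with $\mathbb E\gamma_i\le1/n$. At $w=R$ she wins with probability
$$\mathbb E\big[\gamma_i^{1/(1+r)}(\gamma_iH^{r_i})^{r/(1+r)}\big]\le(\mathbb E\gamma_i)^{1/(1+r)}\le1/R .$$
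The welfare is at most $1+t$, while $\mathrm{OPT}\ge R$. Let $t\downarrow1$. ∎

## 6 Partial allocation with random multipliers

We obtain homogeneity by multiplying each report by a Pareto random variable and imposing a reserve. Occasionally a multiplier is huge. To limit the harm this does to the other players, we pass the bids to a version of Partial Allocation in which every player has an endowment $B>0$.

**The subroutine.** Given bids $b_j\in\mathbb R^O_{\ge0}$, set $a_j(o)=\max\{b_j(o)-H,0\}$. Let $z^*$ maximize $\prod_j(B+a_j\cdot z)$ over distributions $z$ on $O$, with ties broken lexicographically. Define
$$\phi_i(z)=\frac{\prod_{j\ne i}(B+a_j\cdot z)}{\max_{z'}\prod_{j\ne i}(B+a_j\cdot z')},\qquad U_i(b)=\max_z\ \phi_i(z)(B+a_i\cdot z)-B .$$
Draw $o$ from $z^*$. If $b_i(o)>H$, select player $i$ with probability $\phi_i(z^*)$. Her resulting allocation $y_i(b)$ has coordinates $\phi_i(z^*)z^*(o)\mathbf 1[b_i(o)>H]$.

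**Lemma 4.** *The subroutine has the following properties.*

1. *The function $U_i(\cdot,b_{-i})$ is convex, with subgradient $y_i(b)$ at $b_i$. Also $0\le U_i(b)\le\|b_i\|$, and $U_i(b)=0$ if $\|b_i\|\le H$.*
2. *For every $o\in O$,*
$$\sum_j\min\{B,a_j(o)\}\le2\sum_j\min\{B,\ e\,b_j\cdot y_j(b)\}. \tag{3}$$

*Proof.* The function $\phi_i$ does not depend on $b_i$, and $z^*$ attains the maximum defining $U_i(b)$. For any other bid $b_i'$,
$$\max\{b_i'(o)-H,0\}\ge a_i(o)+\mathbf 1[b_i(o)>H]\,(b_i'(o)-b_i(o)).$$
Using $z^*$ in the definition of $U_i(b_i',b_{-i})$ therefore gives
$$U_i(b_i',b_{-i})\ge U_i(b)+y_i(b)\cdot(b_i'-b_i).$$
The other claims in part 1 follow from $\max_z\phi_i(z)=1$.

For part 2, first-order optimality of $z^*$ gives, for every $z$,
$$\sum_j\frac{B+a_j\cdot z}{B+a_j\cdot z^*}\le n. \tag{4}$$
By the AM–GM inequality, the product of any $n-1$ of these fractions is at most $(n/(n-1))^{n-1}\le e$. Hence $\phi_j(z^*)\ge1/e$, and so $a_j\cdot z^*\le e\,b_j\cdot y_j(b)$.

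Put $t_j=a_j\cdot z^*/(B+a_j\cdot z^*)$. Inequality (4), applied to the point mass at $o$, reads $\sum_j(1-t_j)a_j(o)\le B\sum_jt_j$. Therefore
$$\sum_j\min\{B,a_j(o)\}\le\sum_j\big[(1-t_j)a_j(o)+t_jB\big]\le2\sum_jBt_j .$$
Since $Bt_j\le\min\{B,a_j\cdot z^*\}$, this proves (3). ∎

**The mechanism $\mathcal A(r,L,M)$.** Fix $r>0$ and $0<L\le M\le H$. Set $\sigma=2H/L$ and $B=\sigma M$.

1. Independently, each player is a *shadow* or is *active*, with probability $1/2$ each. A shadow has multiplier $s_j=\sigma$. An active player draws $s_j\ge1$ with $\Pr[s_j>t]=t^{-r}$.
2. Run the subroutine on the bids $b_j=s_jv_j$.
3. Serve the selected players who are active. Charge each her reported value for the chosen alternative.

All draws are hidden when the players report. Shadows are never served, but they steer the subroutine toward alternatives with high welfare.

**Lemma 5.** *$\mathcal A(r,L,M)$ is an $r$-mechanism.*

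*Proof.* Fix $i$ and $v_{-i}$. Let $U$ and $y$ be the expectations of $U_i$ and $y_i$ over $b_{-i}$, viewed as functions of $b_i$. Then $y$ is a subgradient of $U$, and player $i$ receives
$$x(v)=\frac12\int_1^\infty y(sv)\,rs^{-r-1}\,ds .$$
Define
$$F(v)=\frac{r(1+r)}2\int_1^\infty U(sv)\,s^{-r-2}\,ds,$$
which is finite because $U(sv)\le sH$. Integrating the inequality $U(sw)\ge U(sv)+s\,y(sv)\cdot(w-v)$ gives
$$F(w)\ge F(v)+(1+r)\,x(v)\cdot(w-v).$$

The function $s\mapsto U(sv)$ is Lipschitz, with derivative $v\cdot y(sv)$ almost everywhere. It vanishes at $s=1$ because $\|v\|<H$, and $U(sv)s^{-r-1}\to0$ as $s\to\infty$. Integration by parts thus gives $F(v)=v\cdot x(v)=W(v)$. The last displayed inequality is therefore (1). ∎

**Lemma 6.** *Fix a profile $v$ and an alternative $o$. Let $S=\{j:L\le v_j(o)\le M\}$ and $Z=\sum_{j\in S}v_j(o)$. The welfare of $\mathcal A(r,L,M)$ satisfies*
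$$Z\le16e\,\sigma^r\,\mathrm{SW}+4nM\sigma^{-r(1+r)} .$$
*If $\sigma^{r(1+r)}\ge n$, it also satisfies $Z\le32e\,\sigma^r\,\mathrm{SW}$.*

*Proof.* Put $T=\sigma^{1+r}$. Call a player *wild* if she is active and $s_j>T$, which has probability $T^{-r}/2$. Let $Y$ be the number of wild players, and let $X$ be the sum of $b_j\cdot y_j(b)$ over all other players.

A shadow $j\in S$ has $\sigma v_j(o)\ge2H$ and $\sigma v_j(o)\le B$. Hence $\min\{B,a_j(o)\}\ge\sigma v_j(o)/2$. By (3), every realization satisfies
$$\frac\sigma2\sum_{j\in S,\ j\text{ shadow}}v_j(o)\le2eX+2BY. \tag{5}$$

We next bound $\mathbb EX$. Let $\omega_j(s)=\mathbb E[v_j\cdot y_j(sv_j,b_{-j})]$, which is nondecreasing in $s$ by Lemma 4. Player $j$'s value in the mechanism is
$$W_j=\frac12\int_1^\infty\omega_j(s)\,rs^{-r-1}\,ds\ge\frac12\sigma^{-r}\omega_j(\sigma).$$
As a shadow, she contributes $\frac12\sigma\omega_j(\sigma)\le TW_j$ to $\mathbb EX$. As an active player with $s_j\le T$, she also contributes at most $TW_j$. Thus $\mathbb EX\le2T\,\mathrm{SW}$.

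Taking expectations in (5) gives $\sigma Z/4\le4eT\,\mathrm{SW}+nBT^{-r}$, which is the first claim.

If $T^r\ge n$, then $Y=0$ with probability at least $1/2$, even conditional on any given player being a shadow. Multiplying (5) by $\mathbf 1[Y=0]$ and taking expectations gives $\sigma Z/8\le4eT\,\mathrm{SW}$. ∎

*Proof of the upper bounds in Theorems 3–5.* For Theorem 3, take the exponents and levels of Lemma 2. Draw $k$ uniformly from $\{1,\dots,K\}$. Run the private half-and-half mixture of $\mathcal A(\beta_k,M_k,M_{k-1})$ and the weighted dictatorship with exponent $\beta_k$. Each mixture is a $\beta_k$-mechanism, so this is a $K$-lottery.

Let $\mathrm{SW}_k$ be the welfare of $\mathcal A(\beta_k,M_k,M_{k-1})$. Since $H^{\beta_k}\le H^{\theta_K-1}\le n$, Lemma 3 gives
$$\mathrm{SW}\ge\frac1{2K}\sum_k\mathrm{SW}_k+\frac14 .$$

For $\sigma=2H/M_k$, equation (2) gives
$$\sigma^{\beta_k}\le4R,\qquad nM_{k-1}\sigma^{-\beta_k(1+\beta_k)}\le R^{2+\beta_k}R^{-1-\beta_k}=R .$$
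Apply Lemma 6 to an optimal alternative. The values in $[M_k,M_{k-1}]$ sum to at most $64eR\,\mathrm{SW}_k+4R$. The values below $M_K=R/n$ sum to at most $R$. Hence
$$\mathrm{OPT}\le64eR\sum_k\mathrm{SW}_k+(4K+1)R\le128eKR\cdot\mathrm{SW},$$
and $128e<350$.

For Theorem 4, let $r=\ln n/\ln(nH)$. Then
$$R^{1+r}=n,\qquad (nH/R)^r=R,\qquad r^2+r<1. \tag{6}$$
Mix $\mathcal A(r,R/n,H)$ equally with the weighted dictatorship of exponent $r$. Here $H^r\le n$, and $\sigma=2nH/R$ satisfies $\sigma^r\le2R$ and $\sigma^{r(1+r)}\ge n$. If $\mathrm{SW}_1$ is the welfare of the first component, the second claim of Lemma 6 gives $\mathrm{OPT}\le64eR\,\mathrm{SW}_1+R$. As before, the ratio is at most $128eR$.

For Theorem 5, apply Theorem 3 with $K=\lceil\sqrt{\ln n}\,\rceil$. Since $1/\theta_K=1/4+O(K^{-2})$ and $H\le n$, we have $R=O((nH)^{1/4})$. ∎

## 7 Lower bounds for additive valuations

Fix $H\ge2$, $R\ge1$ and $0<M\le H$, and suppose that $G=nM/R$ lies in $[1,n]$. Call an exponent $r\ge0$

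- *flat* if $r\le2$ and $R^{1+r}\le G$;
- *steep* if $(H/M)^{\min\{r,2\}}\ge R$.

One family of instances defeats both kinds of exponent.

**Lemma 7.** *For every nonempty set $S$ of players, the additive auction with $n+1$ items has a finitely supported product prior with the following properties.*

1. *$\mathbb E\,\mathrm{OPT}\ge R|S|/(16n)$.*
2. *If a prior-free IC mechanism gives every player in $S$ a flat or steep exponent, then $\mathbb E\,\mathrm{SW}\le19$.*

*Proof.* Split $S$ into $m=\lceil|S|/\lceil G\rceil\rceil$ groups of size at most $\lceil G\rceil\le2G$. Then $m\le n$ and $m\le2n/G$. We use items $0,1,\dots,m$, with unit vectors $\mathbf e_0,\dots,\mathbf e_m$. Any remaining items are worthless.

Players outside $S$ have type $\frac32\mathbf e_0$. A player $i$ in group $g$ has one of the two types
$$\ell_i=\mathbf e_0+\frac M{4R}\mathbf e_g,\qquad h_i=(1-\lambda)\ell_i+\lambda H\mathbf e_g,\qquad\text{where }\lambda=\frac M{4H}.$$
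All these types have norm in $(1,H)$. Independently, each $i\in S$ has the high type $h_i$ with probability $\eta=1/(2G)$.

A group of size $t$ contains a high player with probability at least $1-e^{-t\eta}\ge t\eta/2$, since $t\eta\le1$. A high player values her group's item at $M/4$ or more. Thus
$$\mathbb E\,\mathrm{OPT}\ge\frac M4\cdot\frac{|S|\eta}2=\frac{R|S|}{16n}.$$

For part 2, the players who are not high always obtain total value at most $\frac32+m\frac M{4R}\le2$. Let $W_i$ be the interim value under this prior. Independence and $\eta\le1/2$ give
$$\sum_{i\in S}W_i(\ell_i)\le4. \tag{7}$$
Write $W_i=N^{1+r_i}$ as in Lemma 1.

**Case 1: $r_i$ is flat.** Coordinatewise, $h_i\le(1+R)\ell_i\le2R\ell_i$. Monotonicity and homogeneity give
$$W_i(h_i)\le(2R)^{1+r_i}W_i(\ell_i)\le8G\,W_i(\ell_i).$$

**Case 2: $r_i$ is steep.** Let $\bar r=\min\{r_i,2\}$. The function $W_i^{1/(1+\bar r)}$ is convex, being a power of $N$ with exponent at least $1$. Feasibility gives $W_i(t\mathbf e_g)\le t$ for $1<t<H$, and hence $W_i(H\mathbf e_g)\le H$ for the homogeneous extension. Therefore
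$$
\begin{aligned}
W_i(h_i)&\le\Big(W_i(\ell_i)^{1/(1+\bar r)}+\lambda H^{1/(1+\bar r)}\Big)^{1+\bar r}\\
&\le4\big(W_i(\ell_i)+\lambda^{1+\bar r}H\big)\le4W_i(\ell_i)+M/R .
\end{aligned}
$$
The last step uses $4\lambda H=M$ and $\lambda^{\bar r}\le1/R$.

In both cases $W_i(h_i)\le8G\,W_i(\ell_i)+M/R$. By (7), the high players obtain expected value at most
$$\eta\,(32G+nM/R)=16.5 .$$
Adding the other players' value gives $\mathbb E\,\mathrm{SW}\le18.5$. ∎

The prior in Lemma 7 does not depend on the mechanism. So if every player in $S$ has a flat or steep exponent in every mechanism of a lottery, the lottery has ratio at least $R|S|/(304n)$.

*Proof of the lower bounds in Theorems 3–5.* For Theorem 3, the assumption on $H$ gives $H\le R$. Each level $M_k$ of Lemma 2 therefore has $nM_k/R\in[1,n]$. Set $\beta_0=\infty$ and $\beta_{K+1}=-1$, and consider the $K+1$ disjoint intervals
$$I_k=(\beta_{k+1},\beta_k),\qquad0\le k\le K .$$
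Take $M=M_k$. By (2), if $k<K$ then every exponent in $[0,\beta_{k+1}]$ is flat, and if $k\ge1$ then every exponent at least $\beta_k$ is steep. So every nonnegative exponent outside $I_k$ is flat or steep.

In a $K$-lottery, each player has at most $K$ exponents, and these miss at least one interval. Hence some $I_k$ is missed by a set $S$ of at least $n/(K+1)$ players. Lemma 7 with $M=M_k$ gives ratio at least $R/(304(K+1))$.

For Theorem 4, let $r$ be as in (6). Since $r/(1+r)<1-r$, we have
$$R=(nH)^{r/(1+r)}<(nH)^{1-r}=H .$$
If at least half the players have exponents at most $r$, take $M=R$. Then $G=n=R^{1+r}$, so those exponents are flat. Otherwise at least half have exponents greater than $r$, and we take $M=R/n$. Then $G=1$ and $(H/M)^r=R$, so those exponents are steep. In either case the ratio is at least $R/608$.

For Theorem 5, let $S$ contain all players. With $R=(nH)^{1/4}$ and $M=H/R$, we have $G=R^2\in[1,n]$. Every exponent at most $1$ is flat, and every exponent at least $1$ is steep. So every lottery has ratio at least $R/304$.

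If no payments are charged, all exponents are $0$ by Lemma 1. With $R=(nH)^{1/2}$ and $M=H$, we have $G=R\in[1,n]$, and the exponent $0$ is flat. This gives the last bound. ∎
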